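# A Short Proof of the Quadratic Lower Bound on Howard Policy Iteration for Deterministic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic Markov decision process (DMDP) is a weighted directed graph in which a controller picks one outgoing edge per step. Under the mean-payoff objective, the controller maximizes the long-run average weight.

Asadi, Chatterjee and de Raaij showed that Howard's policy iteration can take $(n^2+7n-6)/2$ iterations on a DMDP with $2n$ vertices and size $O(n^2\log n)$. We give a short proof of their theorem using a different DMDP, a directed ring with chords. Every iteration moves the chords of the current policy one position around the ring, and one comparison of three kinds of edges verifies this. The same argument gives $m-N+1$ iterations with $N$ vertices, any number $N\le m\le N(N-1)$ of edges, and weights of absolute value below $N^2$.

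## 1 Introduction

**Deterministic Markov Decision Processes.** Solving a DMDP with the mean-payoff objective means finding, for each vertex, a reachable cycle of largest mean weight [Puterman, 1994]. Howard's policy iteration [Howard, 1960] keeps one outgoing edge per vertex and repeatedly lets all vertices improve their choices at once.

**Motivation.** Because all vertices move together, a lower-bound proof must control every vertex in every iteration. This tends to require long case distinctions. We look for an example on which all iterations behave alike.

**Previous Work.** Friedmann [2009] and Fearnley [2010] proved exponential lower bounds for games and for stochastic MDPs. For DMDPs, Hansen and Zwick [2010] obtained quadratically many iterations using exponentially large weights. Asadi, Chatterjee and de Raaij [2025] obtained quadratically many iterations with weights $O(n^2)$, hence $\widetilde\Omega(I)$ iterations on inputs of size $I$. Their proof follows three families of policies through five kinds of transitions and tabulates the appraisals for each type of vertex.

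**Recent Results.** Zhong and Ye [2026] proved an exponential lower bound for DMDPs with $N$ vertices and $O(N)$-bit weights. This refutes the conjecture of Hansen [2012] that the number of edges bounds the number of iterations. Their bound grows much faster than the one considered here. Our concern is the exact quadratic bound with small weights, and the length of its proof.

**Our Contributions.** We reprove the theorem of Asadi et al. with one family of policies and one transition rule. The rule is Lemma 4.1, whose proof uses only the definitions. The example involves no ties, and every policy that occurs has a single cycle. With all its edges present, it gives $(2n-1)^2$ iterations on $2n$ vertices, asymptotically eight times the original count.

**Technical Novelty.** Two ideas come from earlier work. Leading the algorithm through quadratically many overlapping cycles, each slightly better than the last, is the plan of Hansen and Zwick. The count $m-N+1$ is theirs too, as is, to our recollection, the use of a cycle mean so large in magnitude that potentials mainly count steps. Keeping vertices busy by letting them chase the end of a growing path is the "deceleration lane" of Friedmann and Fearnley, which Asadi et al. also use.

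The new step is to close the lane into a ring and let the current cycle travel along it. The path then grows at one end while it is dismantled at the other. It never has to be reset, so there are no separate phases to analyze.

## 2 Preliminaries

We use the model and the algorithm of Asadi et al. [2025].

**Deterministic Markov Decision Processes.** A DMDP is a finite directed graph $(V,E)$ with ordered vertices and weights $w\colon E\to\mathbb Z$, in which every vertex has an outgoing edge. Self-loops are allowed and parallel edges are not. Its size is $|V|+|E|$ plus the total bit length of the weights.

**Policies, Values and Potentials.** A policy $\sigma$ selects an edge $(v,\sigma(v))$ at every vertex $v$. Following $\sigma$ from $v$ leads to a cycle, whose mean weight is the value $\mathrm{val}^\sigma(v)$. A policy is optimal if it maximizes the value of every vertex. The potential $\mathrm{pot}^\sigma$ is zero at the least vertex of each cycle of $\sigma$, and at every vertex it satisfies

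$$\mathrm{pot}^\sigma(v)=w(v,\sigma(v))-\mathrm{val}^\sigma(v)+\mathrm{pot}^\sigma(\sigma(v)).\tag{1}$$

**Bellman Operator.** The appraisal of an edge $(v,u)$ is the pair

$$\bigl(\mathrm{val}^\sigma(u),\ w(v,u)-\mathrm{val}^\sigma(u)+\mathrm{pot}^\sigma(u)\bigr).$$

At each vertex, the policy $\mathcal B(\sigma)$ selects an edge of lexicographically largest appraisal. Ties go to the current edge if possible, and otherwise to the least successor.

If $\sigma$ has only one cycle, all values are equal. Each vertex $v$ then maximizes the *score* $w(v,u)+p(u)$, where $p$ is $\mathrm{pot}^\sigma$ shifted by any constant.

**Howard's Policy Iteration.** From an arbitrary initial policy, the algorithm applies $\mathcal B$ until the policy stops changing. The final policy is optimal [Puterman, 1994]. As in Asadi et al., the number of iterations is the number of policies visited, including the first and the last.

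## 3 Overview of Results

**Theorem 3.1 (Main Result).** *For every positive integer $n\ne2$, some DMDP with $2n$ vertices, $\frac{3n^2+n}{2}$ edges, weights $O(n^2)$ and size $O(n^2\log n)$ makes Howard's algorithm take exactly $\frac{n^2+7n-6}{2}$ iterations. With $\frac{5n^2+n}{2}$ edges instead, the same holds for every positive integer $n$.*

We give two edge counts because the original statement and the original construction disagree. Asadi et al. state $(3n^2+n)/2$ edges, but the four edge classes of their graph contain

$$\binom n2+n^2+2\binom{n+1}2=\frac{5n^2+n}{2}$$

edges. For instance, their figure for $n=3$ shows 24 edges rather than 15. Theorem 3.1 covers both readings. The exception cannot be removed: Appendix B shows that the statement with the smaller count is false for $n=2$.

We derive Theorem 3.1 from a more general statement.

**Theorem 3.2.** *Let $N\ge3$, $m\le N(N-1)$ and $1\le T\le m-N+1$ be integers. There is a DMDP with $N$ vertices, $m$ edges and weights of absolute value below $N^2$ on which Howard's algorithm takes exactly $T$ iterations.*

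## 4 The Lower Bound

### 4.1 DMDP Construction

Fix $N\ge3$. The DMDP $R_N$ has vertices $1,\dots,N$, and vertex names are read modulo $N$. There are two kinds of edges.

- **Ring edges.** Every vertex $v$ has the edge $(v,v-1)$, of weight $0$.
- **Chords.** For each pair $(\ell,h)\in\{1,\dots,N-1\}^2$ other than $(N-1,N-1)$, there is the edge
$$c_{\ell,h}=(h-\ell+1,\ h),\qquad\text{of weight } h-N^2 .$$

The chord $c_{\ell,h}$ and $\ell-1$ ring edges form a cycle of length $\ell$. No chord enters vertex $N$. The listed edges are distinct, so there are $N+(N-1)^2-1=N(N-1)$ of them.

### 4.2 Policies

For $(\ell,h)\in\{1,\dots,N-1\}^2$, let $\sigma_{\ell,h}$ be the policy that uses all chords $c_{k,h}$ with $k\ge\ell$, and uses ring edges at the remaining vertices. In particular, $\sigma_{N-1,N-1}$ is the ring itself. Table 1 shows the case $N=4$.

| Policy | Successors of $1,2,3,4$ | Cycle | Value |
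|---|---|---|---|
| $\sigma_{1,1}$ | 1, 1, 1, 1 | $\langle1\rangle$ | $-15$ |
| $\sigma_{1,2}$ | 2, 2, 2, 2 | $\langle2\rangle$ | $-14$ |
| $\sigma_{1,3}$ | 4, 3, 3, 3 | $\langle3\rangle$ | $-13$ |
| $\sigma_{2,1}$ | 4, 1, 1, 1 | $\langle1,4\rangle$ | $-15/2$ |
| $\sigma_{2,2}$ | 2, 1, 2, 2 | $\langle2,1\rangle$ | $-14/2$ |
| $\sigma_{2,3}$ | 4, 3, 2, 3 | $\langle3,2\rangle$ | $-13/2$ |
| $\sigma_{3,1}$ | 4, 1, 1, 3 | $\langle1,4,3\rangle$ | $-15/3$ |
| $\sigma_{3,2}$ | 4, 1, 2, 2 | $\langle2,1,4\rangle$ | $-14/3$ |
| $\sigma_{3,3}$ | 4, 1, 2, 3 | $\langle4,3,2,1\rangle$ | $0$ |

*Table 1: The policies $\sigma_{\ell,h}$ on $R_4$, in the order in which they are visited.*

### 4.3 Howard's Algorithm on $R_N$

We show that the algorithm visits these $(N-1)^2$ policies in lexicographic order:

$$\sigma_{1,1}\to\cdots\to\sigma_{1,N-1}\to\sigma_{2,1}\to\cdots\to\sigma_{N-1,N-1}.\tag{2}$$

**Intuition.** The current cycle has a very negative mean, so every ring edge on the way to it earns a large bonus. The best target for a chord is therefore the far end of the current path of ring edges, just beyond $h$. As a result, each chord of the policy moves one position forward. Once per turn the targets skip vertex $N$, which makes the cycle one edge longer.

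**Formal Argument.**

**Lemma 4.1.** *The operator $\mathcal B$ maps each policy in (2) to the next one and fixes the last one, which is optimal. In each of these steps, every vertex has a unique best edge.*

*Proof.* Under the last policy, all values and potentials are $0$. Chords have negative weight, so this policy is optimal and every vertex strictly prefers its ring edge.

Let $\sigma=\sigma_{\ell,h}$ be any other policy in (2). Put

$$(h^+,\delta)=\begin{cases}(h+1,\,1)&\text{if } h<N-1,\\ (1,\,2)&\text{if } h=N-1,\end{cases}$$

so that $h^+\equiv h+\delta \pmod N$. The chords of $\sigma$ are $c_{k,h}$ for $\ell\le k\le N-\delta$. With $r=h-\ell+1$, the vertices that use ring edges are therefore

$$r+1,\ r+2,\ \dots,\ r+(\ell-1+\delta)=h^+ .$$

The only cycle of $\sigma$ is $h\to h-1\to\dots\to r\to h$. Its mean is $-a$, where

$$a=\frac{N^2-h}{\ell}>N .$$

All chords of $\sigma$ have the same weight and target, so by (1) their tails have the same potential. Shift the potential so that $p=0$ at these tails, which include $r$. Then (1) gives

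$$p(r+i)=ia\qquad(0\le i\le \ell-1+\delta).$$

A chord into $j$ has weight $j-N^2=(j-h)-\ell a$. The scores are thus as follows.

1. The ring edge $(v,v-1)$ scores $0$ if $v-1$ uses a chord, and at least $a$ otherwise.
2. A chord into $h^+$ scores $(h^+-h)+(\delta-1)a$. This equals $1$ or $a-(N-2)$, so it lies strictly between $0$ and $a$.
3. A chord into $j\ne h^+$ scores at most $(j-h)-a<0$, because $j\notin\{h^+,N\}$ implies $p(j)\le(\ell-1)a$.

Hence $v$ selects the chord $(v,h^+)$ if that chord exists and $v-1$ uses a chord in $\sigma$. Otherwise $v$ selects its ring edge.

In other words, each chord $c_{k,h}=(v-1,h)$ of $\sigma$ is replaced by $(v,h^+)=c_{k+\delta-1,h^+}$, provided the latter exists. As $k$ runs from $\ell$ to $N-\delta$, the index $k+\delta-1$ runs from $\ell+\delta-1$ to $N-1$. So $\mathcal B(\sigma)=\sigma_{\ell+\delta-1,h^+}$, the next policy in (2). ∎

*Proof of Theorem 3.2.* Start at the $T$-th policy from the end of (2), say $\sigma_{\ell,h}$. Neither it nor any later policy uses a chord whose index precedes $(\ell,h)$ lexicographically. There are $(N-1)^2-T\ge N(N-1)-m$ such chords. Delete any $N(N-1)-m$ of them, which leaves $m$ edges. The last $T$ policies keep their values, potentials and best edges, so the algorithm visits exactly these policies. ∎

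*Proof of Theorem 3.1.* For $n=1$, only one iteration is required, and any DMDP with two vertices, the required number of edges and zero weights will do.

For $n\ge2$, put $N=2n$ and $T=(n^2+7n-6)/2$. Both edge counts are at most $N(N-1)$, and

$$(m-N+1)-T=\begin{cases}(n-1)(n-4)&\text{if } m=(3n^2+n)/2,\\ 2n^2-5n+4&\text{if } m=(5n^2+n)/2.\end{cases}$$

So Theorem 3.2 applies to the first count for $n\ge4$ and to the second for all $n\ge2$. There are $O(n^2)$ weights of $O(\log n)$ bits each, which gives the size bound. The one remaining instance, $n=3$ with 15 edges, is listed in Appendix A. ∎

## 5 Extensions

The following remarks concern the instances of Theorem 3.2, started at $\sigma_{\ell,h}$.

**Tie-breaking.** Best edges are unique and each policy visited has one cycle. The run therefore depends neither on the tie-breaking rule nor on the order of the vertices.

**Policy Initialization.** Asadi et al. consider two standard initial policies. We can arrange for either of them to equal $\sigma_{\ell,h}$.

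(a) *Least successor.* On the full graph $R_N$, this policy is $\sigma_{1,1}$. For the smaller instances, assume $m\le (N-1)(N+2)/2$, which holds for $N=2n$ and $m=(3n^2+n)/2$.

Consider the chords $(h-i,h-j)$ with $0\le j\le i\le\ell-2$. Their first index is below $\ell$, and there are at most $\binom{N-1}{2}\le N(N-1)-m$ of them, so we may include them all among the deleted chords. Order the vertices as $h,N,h-1,h-2,\dots$, listing $N$ only once. A vertex that still has an edge into $h$ selects it, and every other vertex selects its ring edge. This is $\sigma_{\ell,h}$.

(b) *Heaviest edge.* Replace $w(v,u)$ by $w(v,u)+\varphi(u)-\varphi(v)$, where $\varphi(h)=N^2-h+1$, $\varphi(h-i)=2$ for $1\le i<\ell$, and $\varphi=0$ elsewhere. Under a policy with one cycle, this shifts all scores at a given vertex equally, so the run is unchanged.

The quantity $w(v,u)+\varphi(u)$ is $1$ on chords into $h$ and negative on other chords. It is at least $2$ on the ring edges leaving $h-\ell+2,\dots,h+1$, and $0$ on other ring edges. So the heaviest edges now form $\sigma_{\ell,h}$, and the weights are still $O(N^2)$.

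**Discounted-sum Objectives.** Under a policy with one cycle, differences of discounted values converge to differences of potentials as the discount factor tends to $1$. Since the best edges in Lemma 4.1 are unique, the run is the same for all discount factors close enough to $1$.

## 6 Conclusion and Future Work

A ring with chords forces Howard's algorithm through quadratically many iterations with quadratic weights, and a single transition rule describes the whole run. The construction uses weights of order $N^2$ to keep the bonus $a$ above $N$ for cycles of every length. It would be interesting to know how small the weights of a quadratic example can be.

# Supplementary Material

The appendices settle the edge count $(3n^2+n)/2$ at $n=3$ and $n=2$. Neither is needed for the edge count that the construction of Asadi et al. attains.

## A The Instance with Six Vertices and Fifteen Edges

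Take vertices $1,\dots,6$ and the following edges:

- $(1,1)$ of weight $0$, $(6,6)$ of weight $1$, and $(5,6)$ of weight $-2$;
- for each $2\le i\le5$, the edge $(i,i-1)$ of weight $2$, the edge $(i-1,i)$ of weight $-16$, and the edge $(6,i)$ of weight $0$.

The table lists the required $12$ policies. To pass from one row to the next, each vertex $v$ maximizes $w(v,u)+\mathrm{pot}(u)$ over its successors $u$ of largest value. The last row is a fixed point.

| Successors of $1,\dots,6$ | Values | Potentials |
|---|---|---|
| 1, 3, 4, 5, 6, 4 | 0, −6, −6, −6, −6, −6 | 0, −20, −10, 0, 10, 6 |
| 1, 1, 4, 5, 6, 5 | 0, 0, −1, −1, −1, −1 | 0, 2, −30, −15, 0, 1 |
| 1, 1, 2, 5, 6, 2 | 0, 0, 0, 0, 0, 0 | 0, 2, 4, −16, 0, 2 |
| 1, 1, 2, 3, 6, 3 | 0, 0, 0, 0, 0, 0 | 0, 2, 4, 6, 2, 4 |
| 1, 1, 2, 3, 4, 4 | 0, 0, 0, 0, 0, 0 | 0, 2, 4, 6, 8, 6 |
| 1, 1, 2, 3, 4, 5 | 0, 0, 0, 0, 0, 0 | 0, 2, 4, 6, 8, 8 |
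| 1, 1, 2, 3, 4, 6 | 0, 0, 0, 0, 0, 1 | 0, 2, 4, 6, 8, 0 |
| 1, 1, 2, 3, 6, 6 | 0, 0, 0, 0, 1, 1 | 0, 2, 4, 6, −3, 0 |
| 1, 1, 2, 5, 6, 6 | 0, 0, 0, 1, 1, 1 | 0, 2, 4, −20, −3, 0 |
| 1, 1, 4, 5, 6, 6 | 0, 0, 1, 1, 1, 1 | 0, 2, −37, −20, −3, 0 |
| 1, 3, 4, 5, 6, 6 | 0, 1, 1, 1, 1, 1 | 0, −54, −37, −20, −3, 0 |
| 2, 3, 4, 5, 6, 6 | 1, 1, 1, 1, 1, 1 | −71, −54, −37, −20, −3, 0 |

## B The Exception at $n=2$ Is Necessary

**Proposition B.1.** *On a DMDP with four vertices and seven edges, Howard's algorithm cannot take six iterations.*

*Proof.* Call an edge $(v,u)$ *improving* for $\sigma$ if its appraisal exceeds $(\mathrm{val}^\sigma(v),\mathrm{pot}^\sigma(v))$, the appraisal of the current edge. The algorithm switches exactly the vertices that have an improving edge. Suppose it visits $\sigma_0,\dots,\sigma_5$, and let $S_i\neq\emptyset$ be the set of vertices switched from $\sigma_i$ to $\sigma_{i+1}$. We use two standard facts, with proofs for completeness.

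*(i) Let $\tau$ arise from $\sigma$ by switching some vertices to improving edges. Then $(\mathrm{val},\mathrm{pot})$ decreases lexicographically at no vertex and increases at each switched vertex. If no value changes, every cycle of $\tau$ is a cycle of $\sigma$.*

Indeed, $\mathrm{val}^\sigma$ does not decrease along an edge $(v,u)$ of $\tau$. Where it stays constant,

$$w(v,u)-\mathrm{val}^\sigma(v)+\mathrm{pot}^\sigma(u)\ge\mathrm{pot}^\sigma(v),$$

with strict inequality if $v$ is switched. Summing around the cycles of $\tau$ shows that values do not decrease, and that they increase on new cycles. If the value of $v$ is unchanged, its $\tau$-run has constant $\mathrm{val}^\sigma$ and ends in an old cycle. Summing up to the least vertex of that cycle gives the claim for the potentials.

*(ii) For $j>i$, the policy $\sigma_j$ differs from $\sigma_i$ somewhere on $S_i$.*

Otherwise no edge of $\sigma_j$ is improving for $\sigma_i$, and the reversed inequalities give $\mathrm{val}^{\sigma_j}\le\mathrm{val}^{\sigma_i}$. By (i), the values are then constant from step $i$ to step $j$, and all cycles of $\sigma_j$ are cycles of $\sigma_i$. Summing again gives $\mathrm{pot}^{\sigma_j}\le\mathrm{pot}^{\sigma_i}$, which contradicts (i).

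The out-degrees are $(4,1,1,1)$, $(3,2,1,1)$ or $(2,2,2,1)$. The first pattern allows only four policies.

*Degrees $(3,2,1,1)$.* All six policies in $\{a,b,c\}\times\{0,1\}$ must occur. By (ii), a vertex that switches alone never returns to its old edge. So both vertices switch in the first two steps, and up to renaming the run begins $(a,0),(b,1),(c,0)$. The second vertex switches in the next step too, since $(c,1)$ must still occur. Thus edge $1$ is improving at $(a,0)$ and $(c,0)$. By (i), edge $0$ is improving at neither $(a,1)$ nor $(c,1)$. Since $\sigma_3$ is one of these two policies, $(b,0)$ is never reached.

*Degrees $(2,2,2,1)$.* Write policies as three bits. By (ii), $S_i\not\subseteq S_{i+1}$, and a bit that switches alone never switches again. At most two steps can follow such a lone switch: three steps on the other bits $x,y$ would have to be $\{x,y\},\{x\},\{y\}$ up to symmetry, which repeats a policy.

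Hence $|S_0|\ge2$ and $|S_1|=2$. Up to symmetry, $\sigma_1=000$, $\sigma_2=110$ and $\sigma_0\in\{101,011,111\}$. By (ii), the policies $\sigma_3,\sigma_4,\sigma_5$ avoid $001$. If $|S_2|=1$, only two candidates remain for these three policies. So by symmetry $S_2=\{1,3\}$ and $\sigma_3=011$, and (ii) also excludes $100$.

Now one of $\sigma_4,\sigma_5$ is $010$, and the other is $101$ or $111$. In either order, $\sigma_5$ agrees with $\sigma_3$ on $S_3$, which contradicts (ii). ∎
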